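\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[authoryear,square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\fc}{f_{\mathrm{cnn}}}
\newcommand{\tO}{\tilde{\mathcal{O}}}

\title{Nearly Linear Width Suffices for Convolutional Neural Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convolutional neural bandits choose which image to display while learning the reward from user feedback. Their known guarantees need a very wide network and a well-conditioned kernel matrix. For example, CNN-UCB asks for $T^4$ channels to reach regret $\tO(\gamma\sqrt T)$, where $T$ is the horizon and $\gamma$ measures the effective dimension. In this paper, we obtain regret $\tO(\sqrt{\gamma T})$ for arbitrary fixed arm sequences with only $\tO(T)$ channels, at any fixed depth and with no eigenvalue assumption. The result covers sigmoid, softplus, tanh and GELU. If the activation is only Lipschitz and smooth, $\tO(T^2)$ channels suffice. We also prove that $T^{1-o(1)}$ channels can be necessary for learners that stay near the initialization. The main tool is a new approximation theorem: the gradient features of a deep network with $m$ channels approximate any fixed function in the space of the infinite-width convolutional neural tangent kernel (CNTK) at rate $\tO(m^{-1/2})$.
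\end{abstract}

\section{Introduction}

An online store typically holds several pictures of a product and can show only one of them. It learns how attractive a picture is only by showing it, so it must balance trying uncertain pictures against reusing good ones. The contextual bandit models this task: in each of $T$ rounds, the learner picks one of $n$ arms and sees a noisy reward for that arm alone.

Neural bandits fit the reward with a network and explore with an upper confidence bound (UCB) computed from its gradient \citep{zhou20}. \citet{ban21} brought this approach to deep convolutional neural networks (CNNs) with smooth activations. Their main theorem states regret $\tO(\gamma\sqrt T)$ for width $m\gtrsim T^4$, where $\gamma$ is a log-determinant. Later work lowered the regret to $\tO(\sqrt{\gamma T})$ for fully-connected networks and for one convolutional layer \citep{kassraie22,salgia23}. That rate matches the lower bounds for kernel bandits \citep{chu11,ma26}. The width, however, remained a polynomial in $T$, $n$ and the inverse of the least eigenvalue $\lambda_0$ of the kernel matrix. In particular, these results do not apply when an image is shown twice, since then $\lambda_0=0$.

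We determine the exponent of $T$ that the width must have. Our contributions are the following.
\begin{enumerate}
\item We give two variants of CNN-UCB that need width $\tO(T)$, logarithmic in the number of arms and free of $\lambda_0$. One has regret $\tO(\gamma\sqrt T)$ against adaptively chosen arms. The other has regret $\tO(\sqrt{\gamma T})$ for any arm sequence fixed in advance.
\item We prove that a deep CNN of width $m$ approximates a unit-norm function of the CNTK space to accuracy $\tO(m^{-1/2})$ on all arms. We also bound its log-determinant by that of the CNTK, up to a constant.
\item We exhibit an admissible activation for which every learner that sees the arms through the network near initialization suffers regret $T/m^{1/2+o(1)}$. Hence the exponent one is optimal.
\end{enumerate}

Section 2 reviews earlier work. Sections 3 and 4 describe the problem and the algorithms. Section 5 states the theorems, and Section 6 derives the regret bounds from three lemmas. Section 7 concludes, and the Appendix contains all remaining proofs.

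\section{Related Work}

\textbf{Contextual bandits}. The UCB analysis of linear bandits that we follow is that of \citet{abbasi11}. The layering device that saves a factor $\sqrt\gamma$ is due to \citet{auer02}. It was developed by \citet{chu11}, kernelized by \citet{valko13}, and adapted to misspecified rewards by \citet{takemura21}. Our weight update is an online Newton step \citep{hazan07}, which \citet{zhang16} used to build confidence sets. We claim no novelty for these devices.

\textbf{Tangent kernels}. The neural tangent kernel was introduced by \citet{jacot18}, and we use the convolutional version of \citet{arora19}. For one hidden layer the neurons are independent, and approximation at rate $m^{-1/2}$ follows by sampling \citep{rahimi08,ji20}. For deep networks with smooth activations, the \emph{entries} of the kernel are known to converge at rate $m^{-1/2}$ \citep{salgia23,zhou26}. As Section 6 explains, the direct use of this fact approximates \emph{functions} only at rate $m^{-1/4}$. Our linearization lemma is a version of the Hessian bound of \citet{liu20}.

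\textbf{Neural bandits}. The closest works are \citet{ban21}, \citet{kassraie22} and \citet{salgia23}. We go beyond them in three respects. First, our width is nearly linear in $T$, and we prove a matching lower bound. Second, our kernel matrix may be singular. Third, we reach $\tO(\sqrt{\gamma T})$ with any number of convolutional layers. In a different direction, \citet{deb24} state regret $\tO(\sqrt{nT})$ with no effective dimension. Their analysis rests on a positive $\lambda_0$ and on weights that move a distance $\sqrt T/\lambda_0$, so it does not cover our setting.

\section{Problem Definition}

\textbf{Notations}. We write $[T]=\{1,\dots,T\}$. The norm $\|\cdot\|_2$ is Euclidean for vectors and spectral for matrices, $\|\cdot\|_F$ is the Frobenius norm, and $\circ$ is the entrywise product. For a positive semidefinite (PSD) matrix $M$, let $\|b\|_M^2=b^\top Mb$. The letter $C$ denotes a positive constant that may change between occurrences. It depends only on the depth $L$, the filter size $q$ and the smoothness constant $\mu$ introduced below.

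An arm is an image $x\in\R^{c\times p}$ with $c$ channels and $p$ pixels. Each pixel has norm at most $1$, which holds in particular if $\|x\|_F=1$. In round $t$, the learner is offered arms $x_{t,1},\dots,x_{t,n}$ from a deterministic finite pool $\X_t$. Let $\X=\bigcup_{t\le T}\X_t$. We consider two cases.
\begin{itemize}
\item \emph{Oblivious} arms are arbitrary but fixed in advance. Then $\X_t$ can be the set of offered arms, and $|\X|\le nT$.
\item \emph{Adaptive} arms may depend on the past and on the network's initialization. Then $\X_t$ can be a catalogue, or even the set of all 8-bit images, for which $\log|\X|=\mathcal O(cp)$.
\end{itemize}
Arm $a$ pays $f^*(x_{t,a})+\xi_{t,a}$, where $|f^*|\le1$. The noises are independent of each other and of the initialization, and $\E e^{y\xi_{t,a}}\le e^{y^2/2}$ for all $y\in\R$. Let $x_t$, $r_t$, $\xi_t$ be the played arm, its reward and its noise. The regret is
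\[
R_T=\sum_{t=1}^T\Big(\max_{a\in[n]}f^*(x_{t,a})-f^*(x_t)\Big).
\]

\section{Proposed Algorithms}

\textbf{Network}. A \emph{site} is a pair $i=(x,s)\in\I=\X\times[p]$. The filter consists of $q$ offsets $o$, including $0$, and $i+o$ is the site at the shifted pixel. We use stride one and zero padding, so a quantity indexed outside the image is zero. For a family $(y_i)$ of vectors or matrices, let $\phi(y)_i=q^{-1/2}(y_{i+o})_o$ be the vertically stacked patch. With $h_i^0\in\R^c$ the pixel at site $i$, define for $l\in[L]$
\[
u_i^l=\phi(h^{l-1})_i,\qquad z_i^l=W^lu_i^l,\qquad h_i^l=\frac{\sigma(z_i^l)}{\sqrt m},\qquad
\fc(x;\theta)=\frac1{\sqrt p}\sum_{s=1}^p\ip{v_s,h^L_{(x,s)}}.
\]
Here $W^1\in\R^{m\times qc}$, $W^l\in\R^{m\times qm}$ for $l\ge2$, and $v=(v_s)_s\in\R^{mp}$. The vector $\theta$ collects all the weights, and its initial value $\theta_0$ has independent $\mathcal N(0,1)$ entries. This is the standard tangent-kernel scaling. \citet{ban21} use a smaller output scale, under which the kernel tends to zero as $m$ grows. We write
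\[
F(x;\theta)=\fc(x;\theta)-\fc(x;\theta_0),\qquad g(x)=\nabla_\theta\fc(x;\theta_0).
\]

\textbf{Training}. The inputs are $S>0$, $\lambda\in[1,T]$ and $\delta\in(0,1)$. Set
\[
\B=\{\theta:\|\theta-\theta_0\|_2\le2S\},\qquad \zeta=S\sqrt{\lambda/T},\qquad
\Gamma_t=\log\det\Big(I+\frac1\lambda\sum_{j\le t}g(x_j)g(x_j)^\top\Big).
\]
A model is a pair $(\A,\theta)$, initially $(\lambda I,\theta_0)$. On an observation $(x,r)$, it takes one preconditioned and projected gradient step:
\begin{equation}\label{eq:update}
\A\leftarrow\A+g(x)g(x)^\top,\quad\text{then}\quad
\theta\leftarrow\arg\min_{\theta'\in\B}\big\|\theta'-\theta-\A^{-1}g(x)\,(r-F(x;\theta))\big\|_{\A}.
\end{equation}

\begin{algorithm}[ht]
\caption{Newton CNN-UCB}\label{alg:one}
\begin{algorithmic}[1]
\State Let $\A_0=\lambda I$ and $\beta_t=\sqrt{6\lambda S^2+4\Gamma_t+12\log(4/\delta)}$
\For{$t\in[T]$}
\State Play an offered arm $x_t$ maximizing $F(x;\theta_{t-1})+\beta_{t-1}\|g(x)\|_{\A_{t-1}^{-1}}$
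\State Obtain $(\A_t,\theta_t)$ by applying \eqref{eq:update} with $(x_t,r_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:one} plays the network's prediction plus a bonus. Algorithm \ref{alg:two} keeps $\bar k=\lceil\log_2(2T)\rceil$ models $(\A^k,\theta^k)$, all started from the same $\theta_0$. Model $k$ is trained only on its own set of rounds $\Psi^k$, initially empty. Its prediction is corrected by a ridge fit to its residuals:
\[
\hat r^k(x)=F(x;\theta^k)+g(x)^\top(\A^k)^{-1}\sum_{j\in\Psi^k}g(x_j)\big(r_j-F(x_j;\theta^k)\big),\qquad
w^k(x)=\|g(x)\|_{(\A^k)^{-1}}.
\]

\begin{algorithm}[ht]
\caption{Layered CNN-UCB}\label{alg:two}
\begin{algorithmic}[1]
\State Let $\beta=5S\sqrt\lambda+\sqrt{2\log(4nT\bar k/\delta)}$
\For{$t\in[T]$}
\State Let $\mathcal D$ be the list of offered arms
\For{$k=1,\dots,\bar k$}
\If{some $x\in\mathcal D$ has $\beta w^k(x)>2^{-k}$}
\State Play the first such arm, add $t$ to $\Psi^k$, update model $k$ by \eqref{eq:update}, and end the round
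\EndIf
\State Keep in $\mathcal D$ only the arms with $\hat r^k(x)\ge\max_{x'\in\mathcal D}\hat r^k(x')-2(2^{-k}+\zeta)$
\EndFor
\State Play the first arm of $\mathcal D$ and update nothing
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Main Theorems}

We consider two degrees of smoothness. The first is the condition of \citet{ban21}. The second holds for their examples, sigmoid and softplus, and also for tanh and GELU.

\medskip
\noindent\textbf{Condition 1}. $|\sigma(0)|\le\mu$, and $\sigma$ and $\sigma'$ are $\mu$-Lipschitz.

\noindent\textbf{Condition 2}. In addition, $\sigma''$ is $\mu$-Lipschitz.

\medskip
Condition 1 is assumed throughout. We set $\kappa=1$ if Condition 2 holds and $\kappa=2$ otherwise.

To define the CNTK, for a matrix $M$ indexed by sites let
\[
(\cP M)_{ij}=\frac1q\sum_oM_{i+o,j+o},\qquad (\cR M)_{xx'}=\frac1p\sum_sM_{(x,s),(x',s)}.
\]
Start from $\Sigma^0_{ij}=\ip{h_i^0,h_j^0}$ and $\Theta^0=0$. For $l\in[L]$, put $P^l=\cP\Sigma^{l-1}$ and $Q^l=\cP\Theta^{l-1}$, draw $z\sim\mathcal N(0,P^l)$, and define
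\begin{equation}\label{eq:cntk}
\Sigma^l_{ij}=\E\,\sigma(z_i)\sigma(z_j),\qquad
\dot\Sigma^l_{ij}=\E\,\sigma'(z_i)\sigma'(z_j),\qquad
\Theta^l=\dot\Sigma^l\circ(P^l+Q^l).
\end{equation}
The CNTK is $K=\cR(\Sigma^L+\Theta^L)$. By induction, all these matrices are PSD with diagonal at most $C$.

As in \citet{kassraie22} and \citet{salgia23}, we assume that \emph{$f^*$ has norm at most $S$ in the reproducing kernel Hilbert space of $K$}, here needed only on $\X$. Equivalently, whenever $K_{xx'}=\ip{\Phi(x),\Phi(x')}$, there is $w^*$ with $\|w^*\|_2\le S$ and $f^*=\ip{\Phi(\cdot),w^*}$. The complexity measure is
\[
\gamma=\max_{y_1\in\X_1,\dots,y_T\in\X_T}\log\det\big(I+\lambda^{-1}[K_{y_jy_k}]_{j,k\le T}\big).
\]
It is at most twice the usual maximum information gain. For oblivious arms it is also at most $\tilde d\log(1+nT/\lambda)$, where $\tilde d$ is the effective dimension of $K$ in the sense of \citet{zhou20}. Neither $S$ nor $\gamma$ depends on $m$ or $\theta_0$.

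For a sufficiently large $C_0=C_0(L,q,\mu)$, our width requirement is
\begin{equation}\label{eq:width}
m\ \ge\ C_0\,(1+pS^2)\,\ell^2\,(T/\lambda)^\kappa,\qquad \ell=\log(6mpT|\X|/\delta).
\end{equation}
We first show that at this width the problem is nearly linear.

\begin{lemma}\label{lem:reduce}
Under \eqref{eq:width}, with probability at least $1-\delta/2$ over $\theta_0$, the following hold.
\begin{enumerate}
\item[(1)] There is $\theta^*\in\B$, determined by $\theta_0$, such that
$|f^*(x)-F(x;\theta)-\ip{g(x),\theta^*-\theta}|\le\zeta$ for all $x\in\X$ and $\theta\in\B$.
\item[(2)] $\|g(x)\|_2\le C$ for all $x\in\X$, and $\Gamma_T\le C(1+\gamma)$ for every choice of arms $x_t\in\X_t$.
\end{enumerate}
\end{lemma}

This yields a confidence bound for the trained network, and then the regret bounds.

\begin{theorem}\label{thm:ucb}
Under \eqref{eq:width} and with adaptive arms, with probability at least $1-\delta$ the event of Lemma \ref{lem:reduce} holds and Algorithm \ref{alg:one} satisfies
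\[
|f^*(x)-F(x;\theta_t)|\le\beta_t\|g(x)\|_{\A_t^{-1}}+\zeta\qquad\text{for all }x\in\X,\ 0\le t\le T.
\]
\end{theorem}

\begin{theorem}\label{thm:regret}
Under \eqref{eq:width}, each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(1)] With adaptive arms, Algorithm \ref{alg:one} has
\[
R_T\le C\sqrt{T(1+\gamma)}\,\Big(\sqrt{\gamma+\log(4/\delta)}+S\sqrt\lambda\Big).
\]
\item[(2)] With oblivious arms, Algorithm \ref{alg:two} has
\[
R_T\le C\sqrt{T(1+\gamma)\log(2T)}\,\Big(\sqrt{\log(4nT/\delta)}+S\sqrt\lambda\Big).
\]
\end{enumerate}
\end{theorem}

Fix $S$ and $p$, and let $\kappa=1$. Choosing the smallest $\lambda$ allowed by \eqref{eq:width} in part (2) gives, for every width above a polylogarithmic threshold,
\begin{equation}\label{eq:trade}
R_T=\tO\Big(\sqrt{(1+\gamma)T}+T\sqrt{(1+\gamma)/m}\Big).
\end{equation}
The dependence on $m$ is nearly optimal. Call a learner \emph{$R$-local} if it observes an offered arm $x$ only through its position in the list and the map $\theta\mapsto(\fc(x;\theta),\nabla_\theta\fc(x;\theta))$ on $\{\|\theta-\theta_0\|_2\le R\}$. Both of our algorithms are $2S$-local. A lower bound needs some such restriction, since otherwise a learner could ignore the network.

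\begin{theorem}\label{thm:lower}
There is an activation satisfying Condition 2 with $\mu=2$ that has the following property. For all $L,q,p,c,R$ there is $C'$ such that, for all $m\ge2$ and $T\ge1$, every $R$-local learner has
\[
\E R_T\ge T\,m^{-1/2}e^{-C'\sqrt{\log m}}
\]
on some noiseless oblivious instance with $n=2$, $S=1$ and $\gamma\le2\log(1+C'T)$. In particular, regret $T^{1/2+o(1)}$ on such instances requires $m\ge T^{1-o(1)}$.
\end{theorem}

\textbf{Comparison with existing works}. The table lists the stated guarantees for constant $\lambda$, $S$ and architecture, without logarithms. In each row, $\gamma$ stands for that paper's own complexity measure.

\begin{center}\small
\begin{tabular}{lllll}
\hline
&Network&Regret&Width&Needs $\lambda_0>0$\\\hline
\citet{zhou20}&dense, ReLU&$\gamma\sqrt T$&at least $(nT)^6$&yes\\
\citet{ban21}&deep CNN, Condition 1&$\gamma\sqrt T$&$T^4$&yes\\
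\citet{kassraie22}&dense or one-layer CNN, ReLU&$\sqrt{\gamma T}$&$\mathrm{poly}(T,n,\lambda_0^{-1})$&yes\\
\citet{salgia23}&dense, powers of ReLU&$\sqrt{\gamma T}$&$\mathrm{poly}(T,n,\lambda_0^{-1})$&yes\\
Theorem \ref{thm:regret}(2)&deep CNN, Condition 1&$\sqrt{\gamma T}$&$T^2$&no\\
Theorem \ref{thm:regret}(2)&deep CNN, Condition 2&$\sqrt{\gamma T}$&$T$&no\\\hline
\end{tabular}
\end{center}

The confidence radius of \citet{salgia23} contains the term $\sqrt{t^3/(\lambda m)}$, which stays bounded only at cubic width. \citet{ban21} define the norm, the least eigenvalue and the effective dimension through the random finite-width gradients. The counterpart of their log-determinant is $\Gamma_T$, and our proof also gives both regret bounds with $\Gamma_T$ in place of $\gamma$. We use none of their lemmas.

\section{CNTK and Main Proof}

\textbf{Approximating the CNTK space}. Let
\[
\epsilon=\ell/\sqrt m,\qquad \omega=\epsilon^{1/\kappa}.
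\]
The following lemma is the main technical result of the paper.

\begin{lemma}[CNTK]\label{lem:cntk}
Let $m\ge C\ell^2$, and fix a family of at most $T|\X|$ deterministic vectors $b\in\R^{\X}$. With probability at least $1-\delta/6$:
\begin{enumerate}
\item[(1)] there is $u^*$ with $\|u^*\|_2\le2S$ and $\max_{x\in\X}|f^*(x)-\ip{g(x),u^*}|\le CS\omega$;
\item[(2)] $\max_x\|g(x)\|_2\le C$, and $\|\sum_xb_xg(x)\|_2\le\|b\|_K+C\omega\|b\|_1$ for each $b$ in the family.
\end{enumerate}
\end{lemma}

Here is the idea. One can approximate $f^*$ within $S\omega$ by a function $Kb$ with $\|b\|_K\le S$ and $\|b\|_1\lesssim S/\omega$. If we only know that the kernel error $E$ has entries of size $\epsilon$, passing to the finite network costs $\epsilon\|b\|_1$. This balances at $\omega=\sqrt\epsilon\approx m^{-1/4}$. To reach $\omega=\epsilon$ we need the variance-sensitive bound
\[
\|Eb\|_\infty\lesssim\epsilon\|b\|_K+\epsilon^2\|b\|_1.
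\]
For one layer this is Bernstein's inequality. The obstacle at the next layer is that the variance of each pre-activation is itself random. We remove it with an auxiliary network, used only in the proof, whose activation is smoothed at each site by exactly the amount that makes the total variance deterministic. A Gaussian integration by parts then carries the bound through the nonlinearity.

Two further lemmas control the curvature of the network and the log-determinant.

\begin{lemma}\label{lem:lin}
Let $m\ge C\ell^2$. With probability at least $1-\delta/6$, for all $x\in\X$ and $\|\theta-\theta_0\|_2\le\sqrt m$,
\[
|F(x;\theta)-\ip{g(x),\theta-\theta_0}|\le C\|\theta-\theta_0\|_2^2\sqrt{p\ell/m}.
\]
\end{lemma}

\begin{lemma}\label{lem:logdet}
Under \eqref{eq:width}, with probability at least $1-\delta/6$, we have $\Gamma_T\le C(1+\gamma)$ for every choice of arms $x_t\in\X_t$.
\end{lemma}

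We also need the usual potential inequality. Let $M_t=\lambda I+\sum_{j\le t}a_ja_j^\top$ with $\|a_j\|_2\le C$ and $\lambda\ge1$. Since $\det M_t/\det M_{t-1}=1+\|a_t\|^2_{M_{t-1}^{-1}}\le C$,
\begin{equation}\label{eq:pot}
\log\det(M_t/\lambda)\le\sum_{j\le t}\|a_j\|^2_{M_{j-1}^{-1}}\le C\log\det(M_t/\lambda).
\end{equation}

\noindent\textbf{Proof of Theorem \ref{thm:regret}}.
(1) On the event of Theorem \ref{thm:ucb}, the selection rule bounds the regret of round $t$ by $2\beta_T\|g(x_t)\|_{\A_{t-1}^{-1}}+2\zeta$. Cauchy--Schwarz and \eqref{eq:pot} give $R_T\le C\beta_T\sqrt{T\Gamma_T}+2S\sqrt{\lambda T}$. Now apply Lemma \ref{lem:reduce}(2).

(2) Fix $\theta_0$ in the event of Lemma \ref{lem:reduce}. Consider model $k$ at the start of round $t$ and an offered arm $x$. Put
\[
u=\theta^*-\theta^k,\qquad \rho(\cdot)=f^*-F(\cdot;\theta^k)-\ip{g(\cdot),u},\qquad \alpha_j=g(x)^\top(\A^k)^{-1}g(x_j).
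\]
Then $\|u\|_2\le4S$, $|\rho|\le\zeta$ and $\sum_{j\in\Psi^k}\alpha_j^2\le w^k(x)^2$. Substituting in the definition of $\hat r^k$,
\[
\hat r^k(x)-f^*(x)=-\lambda g(x)^\top(\A^k)^{-1}u+\sum_{j\in\Psi^k}\alpha_j\rho(x_j)-\rho(x)+\sum_{j\in\Psi^k}\alpha_j\xi_j.
\]
In absolute value, the first three terms are at most $4S\sqrt\lambda\,w^k(x)$, $S\sqrt\lambda\,w^k(x)$ and $\zeta$.

For the last term we use the independence argument of \citet{auer02}. Draw an independent copy of the noise array for each level, and one more for rounds that update nothing. Let each round read its noise from the copy of the level it updates. The level is chosen before the reward is seen, so the law of the process is unchanged. Condition on the copies of the levels below $k$. By induction on $t$, they determine the models below $k$, whether round $t$ reaches level $k$, and with which list $\mathcal D$. They therefore also determine whether $t$ joins $\Psi^k$ and with which arm, because the test at level $k$ uses no rewards. Thus $\Psi^k$ and the $\alpha_j$ are fixed, while the $\xi_j$ are independent and $1$-sub-Gaussian. A union bound over the $nT\bar k$ choices of arm, round and level shows that, with probability at least $1-\delta/2$, we always have
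\[
|\hat r^k(x)-f^*(x)|\le\beta w^k(x)+\zeta.
\]

On this event a best arm is never removed, and an arm that survives level $k$ has gap at most $4(2^{-k}+\zeta)$. A round $t\in\Psi^k$ therefore has regret at most $8\cdot2^{-k}+4\zeta\le8\beta w^k(x_t)+4\zeta$; for $k=1$ this uses $|f^*|\le1$. Any other round has regret at most $2/T+4\zeta$. By \eqref{eq:pot}, the squared widths of the rounds in $\Psi^k$ sum to at most $C\Gamma_T$. Hence
\[
R_T\le C\beta\sqrt{T\bar k\,\Gamma_T}+4S\sqrt{\lambda T}+2,
\]
and Lemma \ref{lem:reduce}(2) finishes the proof.\qed

\section{Conclusion}

A deep convolutional bandit attains the regret $\tO(\sqrt{\gamma T})$ of its infinite-width limit with $\tO(T)$ channels. Over the activations satisfying Condition 2, no local learner can lower this exponent.

Several questions remain. Under Condition 1 alone, the optimal exponent lies between one and two. The lower bound uses a specially built activation, so a particular one such as the sigmoid may need less width. We have not optimized the dependence on depth. Finally, our results concern the update \eqref{eq:update} rather than full-batch gradient descent, and we have not evaluated it experimentally.

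\appendix

\section{Main Proofs}

\textbf{Proof of Theorem \ref{thm:ucb}}.
Fix $\theta_0$ in the event of Lemma \ref{lem:reduce}. Write
\[
d_t=\theta_t-\theta^*,\qquad y_t=\ip{g(x_t),d_{t-1}},\qquad \pi_t=\|g(x_t)\|^2_{\A_t^{-1}}=1-\frac{\det\A_{t-1}}{\det\A_t}.
\]
Then $0\le\pi_t\le1$ and $\sum_{j\le t}\pi_j\le\Gamma_t$. By the lemma, $r_t-F(x_t;\theta_{t-1})=\xi_t+\rho_t-y_t$ with $|\rho_t|\le\zeta$. Projection onto the convex set $\B$ does not increase the $\A_t$-distance to $\theta^*$. Expanding the square gives
\begin{align*}
\|d_t\|_{\A_t}^2-\|d_{t-1}\|^2_{\A_{t-1}}
&\le-(1-\pi_t)y_t^2+2(1-\pi_t)y_t(\xi_t+\rho_t)+\pi_t(\xi_t+\rho_t)^2\\
&\le\big[2(1-\pi_t)y_t\xi_t-\tfrac12(1-\pi_t)^2y_t^2\big]+2\pi_t\xi_t^2+2\zeta^2,
\end{align*}
where we used $2y_t\rho_t\le y_t^2/2+2\rho_t^2$.

Both $y_t$ and $\pi_t$ are determined before $\xi_t$ is drawn. By sub-Gaussianity, the exponential of one quarter of the bracket has conditional mean at most $1$. Integrating the sub-Gaussian bound against a Gaussian parameter shows that $e^{\pi_t\xi_t^2/4}$ has conditional mean at most $(1-\pi_t/2)^{-1/2}\le e^{\pi_t/2}$. Apply the maximal inequality for nonnegative supermartingales twice. With probability at least $1-\delta/2$, for all $t$, the brackets sum to at most $4\log(4/\delta)$, and $\sum_{j\le t}2\pi_j\xi_j^2\le4\Gamma_t+8\log(4/\delta)$.

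Since $\|d_0\|^2_{\A_0}\le4\lambda S^2$ and $2T\zeta^2=2\lambda S^2$, we obtain $\|d_t\|_{\A_t}\le\beta_t$. The claim follows from Lemma \ref{lem:reduce}(1) and Cauchy--Schwarz.\qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:reduce}}.
Intersect the events of Lemmas \ref{lem:cntk}--\ref{lem:logdet} and set $\theta^*=\theta_0+u^*$. For $C_0$ large, \eqref{eq:width} gives $2S\le\sqrt m$, $CS\omega\le\zeta/2$ and $4CS^2\sqrt{p\ell/m}\le\zeta/2$. The quantity in (1) equals
\[
\big|\big(f^*(x)-\ip{g(x),u^*}\big)-\big(F(x;\theta)-\ip{g(x),\theta-\theta_0}\big)\big|\le\zeta.
\]
Part (2) is contained in Lemmas \ref{lem:cntk} and \ref{lem:logdet}.\qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:logdet}}.
Let $\Phi$ be a feature map of $K$. Define a deterministic greedy sequence: $y_t$ maximizes $\|\Phi(x)\|^2_{M_{t-1}^{-1}}$ over $x\in\X_t$, where $M_t=\lambda I+\sum_{j\le t}\Phi(y_j)\Phi(y_j)^\top$. Call the maximum $s_t$. By \eqref{eq:pot}, $\sum_ts_t\le C\gamma$. Define $\hat M_t$ from the same $y_j$ with $g$ in place of $\Phi$. The ridge regression identity
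\[
\|\Phi(x)\|^2_{M_{t-1}^{-1}}=\min_\alpha\ \frac1\lambda\Big\|\Phi(x)-\sum_{j<t}\alpha_j\Phi(y_j)\Big\|_2^2+\|\alpha\|_2^2
\]
holds equally for $g$ and $\hat M_{t-1}$.

For each $t$ and $x\in\X_t$, take the minimizer $\alpha$ for $\Phi$ and let $b=e_x-\sum_j\alpha_je_{y_j}$, where $e_x$ is a coordinate vector. Then $\|b\|_1^2\le2+2T\|\alpha\|_2^2$. Apply Lemma \ref{lem:cntk}(2) to these vectors. Since $C\omega\le\sqrt{\lambda/T}$,
\[
\|g(x)\|^2_{\hat M_{t-1}^{-1}}\le\frac2\lambda\|b\|_K^2+\frac2T\|b\|_1^2+\|\alpha\|_2^2\le5s_t+\frac4T.
\]
For any arms $x_t\in\X_t$, monotonicity and concavity of $\log\det$, together with \eqref{eq:pot}, give
\begin{align*}
\Gamma_T&\le\log\det\frac{\hat M_T+\sum_tg(x_t)g(x_t)^\top}\lambda\\
&\le\sum_t\|g(y_t)\|^2_{\hat M_{t-1}^{-1}}+\sum_t\|g(x_t)\|^2_{\hat M_T^{-1}}\le10\sum_ts_t+8.
\end{align*}
The last step uses $\hat M_T\succeq\hat M_{t-1}$.\qed

\medskip
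\noindent\textbf{Proof of Theorem \ref{thm:lower}}.
With $y=\max(z-1,0)$, let $\sigma(z)=1+y-\arctan y$. Then $\sigma\ge1$, $\sigma'=y^2/(1+y^2)$ and $\sigma''=2y/(1+y^2)^2$, so Condition 2 holds with $\mu=2$. Put $a=R+\sqrt q+\sqrt{2\log(2mq)}$. Let $x^0=0$, and let $x^1$ have a single nonzero entry $\sqrt q/a$, at some pixel $s_0$. Take $\X_t=\{x^0,x^1\}$. As $K$ has rank at most two, $\gamma\le2\log(1+CT)$.

\emph{The network cannot separate the arms.} Every first-layer pre-activation is either $0$ or $1/a$ times one of at most $mq$ fixed entries of $W^1$. With probability at least $1-mq\,e^{-(a-R)^2/2}\ge1/2$, these entries are initially at most $a-R$. Then all first-layer pre-activations are at most $1$ throughout the ball of radius $R$, and there $\sigma=1$ and $\sigma'=0$. So $\fc$ and its gradient coincide at $x^0$ and $x^1$ on the whole ball.

\emph{The CNTK separates them.} Let $\Delta=\|e_{x^1}-e_{x^0}\|_K$. Define $N^1=\Theta^1=\dot\Sigma^1\circ P^1$ and $N^l=\dot\Sigma^l\circ\cP N^{l-1}$. By the Schur product theorem, $K\succeq\cR N^L$. All entries of $N^l$ that involve $x^0$ vanish. Hence $\Delta^2\ge N^L_{ii}/p$ for $i=(x^1,s_0)$.

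Let $Y\sim\mathcal N(0,1)$. For $l\ge2$ we have $P^l_{ii}\ge1/q$, so $\dot\Sigma^l_{ii}\ge\frac14\mathbb P(Y\ge2\sqrt q)$ and $N^l_{ii}\ge N^{l-1}_{ii}/C$. Restricting to $Y\in[a+1,a+2]$,
\[
N^1_{ii}=a^{-2}\,\E\,\sigma'(Y/a)^2\ge\frac{e^{-(a+2)^2/2}}{4a^6\sqrt{2\pi}}.
\]
Since $(a+2)^2/2\le\log m+C'\sqrt{\log m}$, enlarging $C'$ gives $\Delta\ge m^{-1/2}e^{-C'\sqrt{\log m}}$.

\emph{The instance.} Let $f^*=c_0K(e_{x^1}-e_{x^0})/\Delta$ with $c_0=(1+\max_xK_{xx})^{-1/2}$. Its kernel norm and its absolute value are at most $1$, and $f^*(x^1)-f^*(x^0)=c_0\Delta$. List the two arms in an independent uniformly random order in each round. When the network cannot separate them, the position chosen by the learner is independent of the current order, so it plays $x^0$ with probability $1/2$. The expected regret is at least $Tc_0\Delta/4$. Some fixed sequence of orders attains this average.\qed

\section{Proof of Lemma \ref{lem:cntk}}

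We use the following standard facts. In (G1)--(G3), each inequality fails with probability at most $2e^{-y}$; see \citet{vershynin18}.
\begin{itemize}
\item[(G1)] A standard Gaussian $m\times qm$ matrix has $\|W\|_2\le C(\sqrt m+\sqrt y)$.
\item[(G2)] For a standard Gaussian vector $w$ and a fixed matrix $M$, $\|M^\top w\|_2\le\|M\|_F+C\sqrt y\|M\|_2$. If $M$ is square, $|w^\top Mw-\tr M|\le C(\sqrt y\|M\|_F+y\|M\|_2)$.
\item[(G3)] The average of $m$ i.i.d.\ variables with $|X|\le B$ is within $C(\sqrt{y\,\E X^2/m}+By/m)$ of its mean.
\item[(G4)] \citep{price58} Let $(z,z')$ be centered Gaussian with fixed positive variances, and let $\psi$ be Lipschitz. Then $\E\psi(z)\psi(z')$ is continuous in the covariance, with derivative $\E\psi'(z)\psi'(z')$ in the interior of its range.
\end{itemize}

The proof has a smoothing parameter $\eta$, which is fixed at the end. We say that a bound holds \emph{w.h.p.} if, for every $D\ge1$, there is a choice of its constant $C=C(D,L,q,\mu)$ for which it fails with probability at most $e^{-D\ell}$ whenever $C\epsilon\le\eta\le1$. The constant must not depend on $\eta$ or on any deterministic vector $b$ in the bound. This notion is preserved by a union bound over $e^{\mathcal O(\ell)}$ events, and so over all sites and channels.

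\textbf{Jacobians}. Let $J_i^l$ and $Z_i^l$ be the Jacobians of $h_i^l$ and $z_i^l$ with respect to the hidden weights, at $\theta_0$. Put $J^0=0$, $U^l=\phi(J^{l-1})$ and $D_i^l=\operatorname{diag}\sigma'(z_i^l)$. For a direction $\dot W=(\dot W^1,\dots,\dot W^L)$,
\begin{equation}\label{eq:jac}
Z_i^l\dot W=\dot W^lu_i^l+W^l(U_i^l\dot W),\qquad J_i^l=m^{-1/2}D_i^lZ_i^l.
\end{equation}
Stacking over pixels, the gradient is
\begin{equation}\label{eq:grad}
g(x)=\big(p^{-1/2}(h^L_{(x,s)})_s,\ V_x^\top v\big),\qquad V_x=p^{-1/2}(J^L_{(x,s)})_s.
\end{equation}
Note that $\|\phi(y)_i\|\le\max_j\|y_j\|$ in both the spectral and the Frobenius norm. Also, the Gram matrix of $\phi(y)$ is $\cP$ applied to that of $y$. By (G1) and (G2), w.h.p.\ $\|W^l\|_2\le C\sqrt m$ for $2\le l\le L$, and $\|z_i^1\|_2\le C\sqrt m$ for all $i$. Induction on $l$ then gives
\begin{equation}\label{eq:basic}
\|h_i^l\|_2,\ \|u_i^l\|_2,\ \|Z_i^l\|_2\le C,\qquad \|J_i^l\|_2\le C/\sqrt m.
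\end{equation}

\textbf{Smoothing}. Write $\psi_\tau(z)=\E\psi(z+\sqrt\tau Y)$ with $Y\sim\mathcal N(0,1)$. Smoothing preserves Lipschitz constants and commutes with differentiation. By Taylor's theorem,
\begin{equation}\label{eq:smooth}
\|\sigma_\tau-\sigma\|_\infty\le\mu\tau,\qquad \|\sigma'_\tau-\sigma'\|_\infty\le\mu\tau^{1/\kappa}.
\end{equation}
Let $\bar P^l,\bar Q^l,\bar\Sigma^l,\bar\Theta^l,\bar K$ be the deterministic kernels defined by \eqref{eq:cntk} for the activation $\sigma_\eta$. Their diagonals are at most $C$, uniformly in $\eta\le1$.

\begin{definition}[Auxiliary network]
Use the weights $\theta_0$ and start from $\tilde h^0=h^0$. For $l\in[L]$, let $\tilde u^l=\phi(\tilde h^{l-1})$, $\tilde z_i^l=W^l\tilde u_i^l$, and
\[
\tau_i^l=\max\big(\bar P^l_{ii}+\eta-\|\tilde u_i^l\|_2^2,\,0\big),\qquad
\tilde h_i^l=m^{-1/2}\sigma_{\tau_i^l}(\tilde z_i^l),\qquad
\tilde D_i^l=\operatorname{diag}\sigma'_{\tau_i^l}(\tilde z_i^l).
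\]
Define $\tilde U,\tilde Z,\tilde J,\tilde V,\tilde g$ by the formulas \eqref{eq:jac} and \eqref{eq:grad} with tildes; thus $\tau_i^l$ is not differentiated. Let $\tilde P^l,\tilde Q^l,\tilde\Sigma^l,\tilde\Theta^l,\tilde K$ be the Gram matrices of $\tilde u^l,\tilde U^l,\tilde h^l,\tilde J^l,\tilde g$, using the Frobenius inner product for matrices.
\end{definition}

\begin{definition}[Tracking]
Let $M$ be a deterministic PSD matrix with diagonal at most $C$, and let $\alpha\in[\epsilon,1]$. A random matrix $\tilde M$ \emph{tracks $M$ at level $\alpha$} if, for each deterministic $b$, w.h.p.
\[
\|(\tilde M-M)b\|_\infty\le C\big(\alpha\|b\|_M+\alpha^2\|b\|_1\big).
\]
\end{definition}

Tracking at one level implies tracking at every higher level. It is also unaffected by adding to $\tilde M$ a matrix whose entries are w.h.p.\ at most $C\alpha^2$ in absolute value.

\subsection{Lemmas}

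\begin{lemma}\label{lem:rules}
Let $\tilde M$ and $\tilde N$ track $M$ and $N$ at level $\alpha$. They need not be independent.
\begin{enumerate}
\item[(1)] W.h.p.\ $\max_{i,j}|\tilde M_{ij}-M_{ij}|\le C\alpha$. For each $b$, w.h.p.\ $b^\top\tilde Mb\le(\|b\|_M+C\alpha\|b\|_1)^2$.
\item[(2)] $\tilde M+\tilde N$, $\tilde M\circ\tilde N$, $\cP\tilde M$ and $\cR\tilde M$ track $M+N$, $M\circ N$, $\cP M$ and $\cR M$ at level $\alpha$.
\item[(3)] Suppose that $\tilde M$ is PSD and, for each $b$, w.h.p.\ $\|(M'-\tilde M)b\|_\infty\le C(\alpha\|b\|_{\tilde M}+\alpha^2\|b\|_1)$. Then $M'$ tracks $M$ at level $\alpha$.
\end{enumerate}
\end{lemma}

Fix a layer $l$. For a PSD matrix $M$ with $M_{ii}\le\bar P^l_{ii}+\eta$ for all $i$, define $\Lambda^\psi(M)_{ij}=\E\psi(z)\psi(z')$. Here $(z,z')$ is centered Gaussian with covariance $M_{ij}$ and \emph{fixed} variances $\bar P^l_{ii}+\eta$ and $\bar P^l_{jj}+\eta$. This definition applies also when $i=j$. For other $M$, set $\Lambda^\psi(M)=0$. Observe that
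\[
\bar\Sigma^l=\Lambda^\sigma(\bar P^l),\qquad \bar\Theta^l=\Lambda^{\sigma'}(\bar P^l)\circ(\bar P^l+\bar Q^l).
\]

\begin{lemma}\label{lem:act}
If $\tilde P^l$ tracks $\bar P^l$ at level $\epsilon$, then $\Lambda^\sigma(\tilde P^l)$ tracks $\Lambda^\sigma(\bar P^l)$ at level $\epsilon$, and $\Lambda^{\sigma'}(\tilde P^l)$ tracks $\Lambda^{\sigma'}(\bar P^l)$ at level $\omega$.
\end{lemma}

\begin{lemma}\label{lem:sample}
Let $N$ be a random PSD matrix on $\I$ with $\mathbb P(N_{jj}>B(1+y))\le2e^{-y}$ for all $j$ and $y\ge0$. The average of $m$ independent copies of $N$ tracks $\E N$ at level $\epsilon$, with constants that also depend on $B$.
\end{lemma}

\begin{lemma}\label{lem:track}
For each $l$, $\tilde\Sigma^l$ tracks $\bar\Sigma^l$ at level $\epsilon$, and $\tilde\Theta^l$ tracks $\bar\Theta^l$ at level $\omega$. W.h.p., all $\tau_i^l\le2\eta$ and \eqref{eq:basic} holds with tildes. Moreover, $\tilde K$ tracks $\bar K$ at level $\omega$.
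\end{lemma}

\begin{lemma}\label{lem:close}
(1) W.h.p.\ $\max_x\|g(x)-\tilde g(x)\|_2\le C\eta^{1/\kappa}$. (2) The kernels $K$ and $\bar K$ have feature maps $\Phi$ and $\bar\Phi$ into one Euclidean space with $\max_x\|\Phi(x)-\bar\Phi(x)\|_2\le C\eta^{1/\kappa}$.
\end{lemma}

\subsection{Proofs}

\textbf{Proof of Lemma \ref{lem:rules}}.
Write $E=\tilde M-M$ and $E'=\tilde N-N$.

(1) For the first claim take $b=e_j$ for each $j$. For the second use $|b^\top Eb|\le\|b\|_1\|Eb\|_\infty$.

(2) Sums are immediate, because $\|b\|_M,\|b\|_N\le\|b\|_{M+N}$. For products,
\[
\tilde M\circ\tilde N-M\circ N=N\circ E+M\circ E'+E\circ E'.
\]
By (1), the last term has entries at most $C\alpha^2$. Fix $i$ and put $b'_j=N_{ij}b_j$. This vector is deterministic, $((N\circ E)b)_i=(Eb')_i$, and $\|b'\|_1\le C\|b\|_1$. The $i$th column $N_i$ satisfies $N_iN_i^\top\preceq N_{ii}N$. The Schur product theorem therefore gives
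\[
\|b'\|_M^2=b^\top\big(M\circ N_iN_i^\top\big)b\le C\|b\|^2_{M\circ N}.
\]
Apply the tracking bound to $b'$ and take a union over $i$. The term $M\circ E'$ is symmetric.

For $\cP$, let $b^o$ be the shifted vector $b^o_{j+o}=b_j$, dropping entries that leave the image and filling with zeros. Then
\[
((\cP E)b)_i=\frac1q\sum_o(Eb^o)_{i+o},\qquad \|b^o\|_1\le\|b\|_1,\qquad \frac1q\sum_o\|b^o\|_M^2=\|b\|^2_{\cP M}.
\]
Apply the tracking bound to each $b^o$ and use Cauchy--Schwarz. For $\cR$, argue in the same way with the $p$ vectors $\sum_xb_xe_{(x,s)}$.

(3) Use the triangle inequality, and bound $\|b\|_{\tilde M}$ by (1).\qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:act}}.
Drop the index $l$ and let $E=\tilde P-\bar P$. W.h.p.\ all $|E_{ij}|\le C\epsilon\le\eta$, so $\Lambda^\psi(\tilde P)$ is given by its Gaussian formula.

Suppose first that $\psi$ and $\psi'$ are both $\mu$-Lipschitz. This covers $\psi=\sigma$, and also $\psi=\sigma'$ when $\kappa=1$. Applying (G4) twice,
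\[
\big|\Lambda^\psi(\tilde P)_{ij}-\Lambda^\psi(\bar P)_{ij}-\Lambda^{\psi'}(\bar P)_{ij}E_{ij}\big|\le\tfrac12\mu^2E_{ij}^2\le C\epsilon^2.
\]
Fix $i$ and put $b'_j=\Lambda^{\psi'}(\bar P)_{ij}b_j$. The linear term contributes $(Eb')_i$, and $\|b'\|_1\le\mu^2\|b\|_1$. Tracking at level $\epsilon$ will therefore follow from
\begin{equation}\label{eq:key}
\|b'\|_{\bar P}\le C\|b\|_{\Lambda^\psi(\bar P)}.
\end{equation}
Write $\bar P_{jk}=\ip{a_j,a_k}$, let $Y$ be a standard Gaussian vector, and put $\chi=\psi_\eta$. The function $H(Y)=\sum_jb_j\chi(\ip{Y,a_j})$ satisfies
\[
\E H^2=\|b\|^2_{\Lambda^\psi(\bar P)},\qquad \sum_jb'_ja_j=\E\big[\chi'(\ip{Y,a_i})\nabla H(Y)\big].
\]
For any unit vector $e$, Gaussian integration by parts gives
\[
\Big\langle e,\sum_jb'_ja_j\Big\rangle
=\E\Big[H(Y)\Big(\ip{Y,e}\chi'(\ip{Y,a_i})-\ip{a_i,e}\chi''(\ip{Y,a_i})\Big)\Big]
\le\mu(1+\|a_i\|_2)\sqrt{\E H^2}.
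\]
Since $\|b'\|_{\bar P}=\|\sum_jb'_ja_j\|_2$, this proves \eqref{eq:key}.

It remains to treat $\psi=\sigma'$ when $\kappa=2$. One application of (G4) bounds the entries of $\Lambda^{\sigma'}(\tilde P)-\Lambda^{\sigma'}(\bar P)$ by $C\epsilon=C\omega^2$. This gives tracking at level $\omega$.\qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:sample}}.
Let $N'=N\cdot\mathbf 1\{\max_jN_{jj}\le C\ell\}$. For $C$ large, w.h.p.\ none of the $m$ copies is changed by this truncation. Since $\E N_{ij}^2\le\E N_{ii}N_{jj}$ is bounded in terms of $B$, Cauchy--Schwarz also gives $|\E N_{ij}-\E N'_{ij}|\le1/m\le\epsilon^2$ for $C$ large. As $N'$ is PSD,
\[
|(N'b)_i|\le C\ell\|b\|_1,\qquad \E(N'b)_i^2\le\E\big[N'_{ii}\,b^\top N'b\big]\le C\ell\|b\|^2_{\E N}.
\]
Apply (G3) with $y=C\ell$ and take a union over $i$.\qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:track}}.
We use induction on $l$. At $l=0$ the tilded and barred kernels coincide, and $\tilde J^0=0$.

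Assume the claims for $l-1$, and drop the index $l$. By Lemma \ref{lem:rules}, $\tilde P$ tracks $\bar P$ at level $\epsilon$, and $\tilde Q$ tracks $\bar Q$ at level $\omega$. Hence w.h.p., for all $i$,
\begin{equation}\label{eq:good}
\|\tilde u_i\|_2^2+\tau_i=\bar P_{ii}+\eta,\qquad \tau_i\le2\eta,\qquad \|\tilde u_i\|_2\le C,\qquad \|\tilde U_i\|_2\le C/\sqrt m.
\end{equation}
Then \eqref{eq:jac} and (G1) give $\|\tilde Z_i\|_2\le C$ and $\|\tilde J_i\|_2\le C/\sqrt m$. For $l=1$ no bound on $W^1$ is needed, as $\tilde U=0$.

The event \eqref{eq:good} depends only on earlier layers. Condition on these layers and assume it holds. Then $\tilde\Sigma$ and $\tilde\Theta$ are averages, over the $m$ independent rows $w$ of $W^l$, of the PSD matrices with entries
\[
\sigma_{\tau_i}(\ip{w,\tilde u_i})\,\sigma_{\tau_j}(\ip{w,\tilde u_j})
\qquad\text{and}\qquad
\sigma'_{\tau_i}(\ip{w,\tilde u_i})\,\sigma'_{\tau_j}(\ip{w,\tilde u_j})\big(\tilde P_{ij}+w^\top\tilde U_i\tilde U_j^\top w\big).
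\]
There is no cross term, because the two summands in \eqref{eq:jac} act on different layers of $\dot W$. Since $\|\tilde U_i\|_F\le\sqrt{qm}\,\|\tilde U_i\|_2\le C$, (G2) shows that both matrices satisfy the hypothesis of Lemma \ref{lem:sample}.

We now compute the conditional means. By the first identity in \eqref{eq:good}, for $\psi\in\{\sigma,\sigma'\}$,
\[
\E_w\,\psi_{\tau_i}(\ip{w,\tilde u_i})\,\psi_{\tau_j}(\ip{w,\tilde u_j})=\Lambda^\psi(\tilde P)_{ij}.
\]
So the conditional mean of $\tilde\Sigma$ is $\Lambda^\sigma(\tilde P)$. For $\tilde\Theta$, let $G=\tilde U_i\tilde U_j^\top$, so that $\tr G=\tilde Q_{ij}$ and $\|G\|_2\le C/m$. Let $\Pi$ be the orthogonal projection onto the span of $\tilde u_i$ and $\tilde u_j$. Then
\[
\E[w^\top Gw\mid\Pi w]-\tr G=(\Pi w)^\top G\,\Pi w-\tr(\Pi G),
\]
which has expected absolute value at most $4\|G\|_2$. The two factors $\sigma'_\tau$ are bounded by $\mu$ and depend only on $\Pi w$. So the conditional mean of $\tilde\Theta$ is $\Lambda^{\sigma'}(\tilde P)\circ(\tilde P+\tilde Q)$, up to entries of size $C/m\le C\omega^2$.

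By Lemmas \ref{lem:act} and \ref{lem:rules}(2), the two conditional means track $\bar\Sigma$ and $\bar\Theta$ at levels $\epsilon$ and $\omega$. Lemma \ref{lem:sample}, applied conditionally, and Lemma \ref{lem:rules}(3) show that $\tilde\Sigma$ and $\tilde\Theta$ do so too. In particular $\|\tilde h_i\|_2\le C$ w.h.p., which completes the induction.

Finally, $\tilde K=\cR\tilde\Sigma^L+N$, where $N_{xx'}=v^\top\tilde V_x\tilde V_{x'}^\top v$. Given the hidden weights, $N$ has mean $\cR\tilde\Theta^L$. With $\tilde V_b=\sum_xb_x\tilde V_x$, we have $(Nb)_x=v^\top\tilde V_x\tilde V_b^\top v$ and, w.h.p.,
\[
\|\tilde V_x\tilde V_b^\top\|_F\le\|\tilde V_x\|_2\|\tilde V_b\|_F\le\frac C{\sqrt m}\|b\|_{\cR\tilde\Theta^L},\qquad
\|\tilde V_x\tilde V_b^\top\|_2\le\frac Cm\|b\|_1.
\]
By (G2) and Lemma \ref{lem:rules}(2)--(3), $\tilde K$ tracks $\bar K$ at level $\omega$.\qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:close}}.
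Put $\alpha=\eta^{1/\kappa}\ge\eta$.

(1) Work on the events of \eqref{eq:basic} and Lemma \ref{lem:track}. We have $\tilde z^1=z^1$, and $\|\tilde z_i^l-z_i^l\|_2\le C\sqrt m\max_j\|\tilde h_j^{l-1}-h_j^{l-1}\|_2$ for $l\ge2$. By \eqref{eq:smooth},
\[
\sqrt m\,\|\tilde h_i^l-h_i^l\|_2+\|\tilde D_i^l-D_i^l\|_F\le2\mu\|\tilde z_i^l-z_i^l\|_2+C\sqrt m\,\alpha.
\]
By induction the left side is at most $C\sqrt m\,\alpha$. Next, the map $\dot W\mapsto\dot W^lu$ has Frobenius norm $\sqrt m\|u\|_2$, so \eqref{eq:jac} gives
\[
\|\tilde J_i^l-J_i^l\|_F\le m^{-1/2}\|\tilde D_i^l-D_i^l\|_F\|\tilde Z_i^l\|_2+\mu\|\tilde u_i^l-u_i^l\|_2+C\|\tilde U_i^l-U_i^l\|_F.
\]
A second induction bounds this by $C\alpha$. Thus $\|\tilde V_x-V_x\|_F\le C\alpha$, while $\|\tilde V_x-V_x\|_2\le C/\sqrt m$. Since $v$ is independent of the hidden weights, (G2) and \eqref{eq:grad} give w.h.p.\ $\|\tilde g(x)-g(x)\|_2\le C\alpha+C\sqrt{\ell/m}\le C\alpha$.

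(2) Call two kernels with bounded diagonals \emph{close} if they are the Gram matrices of families $(a_i)$ and $(\bar a_i)$ in one Euclidean space with $\max_i\|a_i-\bar a_i\|_2\le C\alpha$. Taking direct sums shows that closeness is preserved by $+$, $\cP$ and $\cR$. Taking tensor products shows that it is preserved by $\circ$.

Suppose that $P^l$ and $\bar P^l$ are close, with families $(a_i)$ and $(\bar a_i)$. For $\psi\in\{\sigma,\sigma'\}$ and a standard Gaussian vector $Y$, the variables $\psi(\ip{Y,a_i})$ and $\psi_\eta(\ip{Y,\bar a_i})$ are within $\mu\|a_i-\bar a_i\|_2+\mu\alpha$ in $L^2$, by \eqref{eq:smooth}. So $\Sigma^l$ and $\dot\Sigma^l$ are close to their barred versions. Induction along \eqref{eq:cntk} shows that $K$ and $\bar K$ are close.\qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:cntk}}.
We use Lemma \ref{lem:close}, together with the tracking bound for $\tilde K$ and its consequences in Lemma \ref{lem:rules}(1), for at most $T|\X|+1$ vectors $b$. Choose the absolute constant $D$ so that the total failure probability is at most $e^{-\ell}\le\delta/6$. Then fix $\eta=C\epsilon$, with $C$ as these bounds require; $\eta\le1$ by the assumption on $m$. Now $\eta^{1/\kappa}\le C\omega$. Let $C_1$ be a constant valid in all these bounds when they are written in terms of $\omega$. It does not depend on the vectors $b$.

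For (2), the diagonal of $\tilde K$ is bounded, so $\|g(x)\|_2\le C$. Also
\[
\Big\|\sum_xb_xg(x)\Big\|_2\le\|b\|_{\tilde K}+C_1\omega\|b\|_1\le\|b\|_{\bar K}+2C_1\omega\|b\|_1\le\|b\|_K+3C_1\omega\|b\|_1.
\]

For (1), write $f^*=\ip{\Phi(\cdot),w^*}$ with $\|w^*\|_2\le S$, and let $\bar\Phi b=\sum_xb_x\bar\Phi(x)$. Let $b^*$ minimize the deterministic function
\[
\tfrac12\|w^*-\bar\Phi b\|_2^2+C_1S\omega\|b\|_1.
\]
Comparison with $b=0$ gives $\|b^*\|_1\le S/(2C_1\omega)$. The optimality conditions give
\[
\max_x|\ip{\bar\Phi(x),w^*-\bar\Phi b^*}|\le C_1S\omega,\qquad \ip{\bar\Phi b^*,w^*-\bar\Phi b^*}\ge0.
\]
The second inequality implies $\|b^*\|_{\bar K}\le S$. Set $u^*=\sum_xb^*_x\tilde g(x)$. Then
\[
\|u^*\|_2=\|b^*\|_{\tilde K}\le\|b^*\|_{\bar K}+C_1\omega\|b^*\|_1\le2S.
\]
Finally,
\begin{align*}
f^*(x)-\ip{g(x),u^*}={}&\ip{\Phi(x)-\bar\Phi(x),w^*}+\ip{\bar\Phi(x),w^*-\bar\Phi b^*}\\
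&+\big((\bar K-\tilde K)b^*\big)_x+\ip{\tilde g(x)-g(x),u^*}.
\end{align*}
By tracking, the third term is at most $C_1(\omega S+\omega^2\|b^*\|_1)\le CS\omega$ in absolute value. Each of the other three is at most $2C_1S\omega$.\qed

\section{Proof of Lemma \ref{lem:lin}}

Work on the event of \eqref{eq:basic}, on which $\|W^l\|_2\le C\sqrt m$ for $2\le l\le L$. Fix $x$ and index sites by their pixel $s$. Let $R=\|\theta-\theta_0\|_2\le\sqrt m$. Undecorated quantities are taken at $\theta_0$, and $\Delta$ denotes the change from $\theta_0$ to $\theta$. We have $\Delta u^1=0$ and
\[
\Delta z_s^l=\Delta W^lu_s^l+W^l\Delta u_s^l+\Delta W^l\Delta u_s^l.
\]
By induction, $\|\Delta z_s^l\|_2\le CR$ and $\|\Delta h_s^l\|_2,\|\Delta u_s^l\|_2\le CR/\sqrt m$. Taylor's theorem in each coordinate gives
\[
\Delta h_s^l=m^{-1/2}D_s^l\big(\Delta W^lu_s^l+W^l\Delta u_s^l\big)+\rho_s^l,\qquad
\|\rho_s^l\|_1\le\mu\|\Delta W^l\Delta u_s^l\|_2+\frac{\mu\|\Delta z_s^l\|_2^2}{2\sqrt m}\le\frac{CR^2}{\sqrt m}.
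\]
For $l\ge2$, define a linear map on $\R^{mp}$ by $(\mathcal T^ly)_s=m^{-1/2}D_s^lW^l\phi(y)_s$. Since $\sum_s\|\phi(y)_s\|_2^2\le\|y\|_2^2$, we have $\|\mathcal T^l\|_2\le C$. By \eqref{eq:jac}, the stacked errors $d^l=\Delta h^l-J^l\Delta W$ satisfy $d^1=\rho^1$ and $d^l=\mathcal T^ld^{l-1}+\rho^l$. Therefore
\[
F(x;\theta)-\ip{g(x),\theta-\theta_0}=\frac{\ip{\Delta v,\Delta h^L}}{\sqrt p}+\frac1{\sqrt p}\sum_{l=1}^L\big\langle(\mathcal T^L\cdots\mathcal T^{l+1})^\top v,\ \rho^l\big\rangle.
\]
The first term is at most $CR^2/\sqrt m$ in absolute value. Given the initial hidden weights, each coordinate of $(\mathcal T^L\cdots\mathcal T^{l+1})^\top v$ is a centered Gaussian with variance at most $C$. So w.h.p.\ all these coordinates, for all $x$ and $l$, are at most $C\sqrt\ell$ in absolute value. This event does not depend on $\theta$. Since $\|\rho^l\|_1\le CpR^2/\sqrt m$, H\"older's inequality bounds the second term by $CR^2\sqrt{p\ell/m}$.\qed

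\end{document}
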